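\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PX}{\mathcal{P}(X)}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}

\title{Convergence of an unstable discrete Hopf formula in density space for the quadratic Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Hopf formula of Chow, Li, Osher and Yin evaluates the solution of a Hamilton-Jacobi equation in density space by maximizing over the exact solutions of a centered difference scheme. Without an interaction potential this scheme is unstable, and in computations it is replaced by a monotone one. We ask whether the formula needs this replacement in order to converge. For the quadratic Hamiltonian on the unit torus $\mathbb{T}^d$, at time one and with any proper convex lower semi-continuous initial cost, it does not. With mesh size $h$ and time step $k\le\lambda h$, $\lambda<2/d$, the error is $O(h^{1-\eta})$ for every $\eta>0$, and the threshold $2/d$ is sharp. For $k\le h^2$ and densities of finite entropy the error is $O(h)$, while that of the monotone version can be as large as $ch\log(1/h)$. No regularity of the optimal transport is assumed. The main step shows that every viscosity solution without shocks is shadowed by an exact solution of the unstable scheme.
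\end{abstract}

\section{Introduction}
Optimal transport and potential mean field games lead to Hamilton-Jacobi equations in density space (HJD). Let $X=\R^d/\Z^d$, and let $\PX$ be the space of probability measures on $X$. For the Hamiltonian $H(p)=\frac12|p|^2$ and zero interaction potential, HJD reads
\begin{equation*}
\begin{cases}
\partial_sU(s,\rho)+\frac12\int_X|\nabla_x\delta_\rho U|^2\,d\rho=0,\\
U(0,\rho)=G(\rho),
\end{cases}
\end{equation*}
where $G$ is a convex initial cost. Chow, Li, Osher and Yin \cite{CLOY} proposed to evaluate $U(1,\rho)$ by a Hopf formula. On a grid with mesh size $h$ and time step $k=1/N$, their formula takes the form
\begin{equation*}
U_{h,k}(\rho)=\sup\Big\{\langle\Phi^N,\rho\rangle-G^*(\Phi^0)\ :\ \frac{\Phi^{n+1}(x)-\Phi^n(x)}{k}+\frac14\sum_{y\sim x}\Big(\frac{\Phi^n(y)-\Phi^n(x)}{h}\Big)^2=0\Big\}.
\end{equation*}
The constraint is an equality. This is the point of the formula, since it reduces the unknowns to a single time slice.

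The constraint is also an unstable scheme, as observed in \cite[Remark 3.3]{CLOY}. For this reason the computations in \cite{CLOY}, all of which have zero interaction potential, use upwinding and Lax-Friedrichs diffusion instead. The duality theorem \cite[Theorem 3.1]{CLOY} excludes this case as well. It is natural to ask what the original formula computes. Growing modes could push the supremum to $+\infty$. They could also leave too few bounded solutions for the supremum to reach $U(1,\rho)$.

We show that neither happens. If $k\le\lambda h$ with $\lambda<2/d$, then $U_{h,k}$ converges at the rate $h^{1-\eta}$ for every $\eta>0$, uniformly in $\rho$ and $G$, although perturbations of the scheme may grow like $e^{c/h}$. If $k\ge\lambda h$ with $\lambda>2/d$, the value can be infinite. So the formula needs a CFL condition, but it does not need stability. If $k\le h^2$, the error is $O(h)$ for densities of finite entropy and $O(h\log^{4/5}(1/h))$ for all measures. In the same regime the stabilized formula has an error of at least $ch\log(1/h)$ for the uniform density and a linear cost.

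Earlier convergence results that we know of concern the convex discretizations of dynamic optimal transport. Convergence without regularity assumptions is proved in \cite{GM,GKM,Lav}. First-order rates are known when the optimal density is smooth and positive \cite{NT}. For arbitrary measures, Ishida and Lavenant \cite{IL} obtain the rate $\sqrt h$ with a monotone scheme. The dual problems in this line of work range over discrete \emph{subsolutions}. For a monotone scheme a subsolution can be raised to a solution, but for the centered scheme it cannot: the Hopf value can be strictly smaller than the value of the convex problem (Example \ref{ex:gap}). The convex problem therefore gives only an upper bound for $U_{h,k}$. Our main contribution is the lower bound, which requires exact solutions of the unstable scheme near nonsmooth Kantorovich potentials.

To build them we use the method of Strang \cite{Strang}, in which a smooth solution is corrected until its truncation error has high order. Here the solution has to be regularized almost at the scale of the mesh, and its characteristics may nearly focus in some directions and not in others. We regularize by a logarithmic Laplace transform. Such transforms are self-concordant, a fact that underlies the entropic barrier of Bubeck and Eldan \cite{BE}. The Hessian metric of the regularized potential then controls all the correctors along characteristics. We also use the exponential integrability of the Cram\'er transform, due to Giannopoulos and Tziotziou \cite{GT}.

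Section 2 shows that self-concordant potentials nearly attain the continuous Hopf formula. Section 3 states the main results and proves the upper bound. Section 4 constructs the exact solutions and completes the proofs. Section 5 compares the formula with its convex relaxation and with its stabilized version.

\section{Hopf formula in optimal transport}
In this section we recall the continuous problem and regularize its potentials. Functions on $X$ are identified with periodic functions on $\R^d$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$.

\subsection{The value function and its potentials}
Throughout the paper we assume:
\begin{enumerate}
\item[(A1)] $G\colon\PX\to(-\infty,+\infty]$ is proper, convex and weakly lower semi-continuous.
\end{enumerate}
For a bounded Borel function $\psi$, let $G^*(\psi):=\sup_{\nu\in\PX}\{\int\psi\,d\nu-G(\nu)\}$. This functional is finite and $1$-Lipschitz in the maximum norm. By the Benamou-Brenier formula, the value at time one of the control problem behind HJD is
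\begin{equation}\label{U}
U(\rho):=\min_{\nu\in\PX}\Big\{\tfrac12W_2^2(\nu,\rho)+G(\nu)\Big\}.
\end{equation}
The indicator function $G=\iota_\nu$ of a single measure gives $U(\rho)=\frac12W_2^2(\nu,\rho)$. Since the squared distance on $X$ is Lipschitz, $|U(\rho)-U(\rho')|\le CW_1(\rho,\rho')$.

Let $\mathcal C$ be the set of convex $f\colon\R^d\to\R$ such that $f-\frac12|x|^2$ is periodic. For $f\in\mathcal C$, put
\[
\phi^f(s,z):=\min_{x\in\R^d}\Big\{f(x)-\frac{|x|^2}2+\frac{|z-x|^2}{2s}\Big\}.
\]
This is the viscosity solution of $\partial_s\phi+\frac12|\nabla\phi|^2=0$ with
\begin{equation}\label{ends}
\phi^f(0,x)=f(x)-\tfrac12|x|^2,\qquad \phi^f(1,y)=\tfrac12|y|^2-f^*(y).
\end{equation}
These are the solutions that form no shock before time one. They may start with convex kinks and may focus at time one. Convexity and the identity $f(x\pm e_v)=f(x)\pm x_v+\frac12$ give $|\partial_v\phi^f|\le\frac12$ for $v=1,\dots,d$. Hence $\phi^f$ is Lipschitz in $(s,z)$, uniformly in $f$. Also $\|\phi^f-\phi^g\|_\infty\le\|f-g\|_\infty$.

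We use Brenier's theorem on the torus \cite{Cordero} in the following form. Suppose that $\rho$ has an a.e.\ positive density, and let $\nu\in\PX$. There is a unique $f=f_\nu\in\mathcal C$ with $f(0)=0$ and
\begin{equation}\label{kant}
\int\phi^f(1)\,d\rho-\int\phi^f(0)\,d\nu=\tfrac12W_2^2(\nu,\rho).
\end{equation}
The map $\nabla f^*$ pushes $\rho$ to $\nu$ modulo $\Z^d$, and $W_2^2(\nu,\rho)=\int|\nabla f^*(y)-y|^2d\rho(y)$.

\subsection{Self-concordant potentials}
For $f\in\mathcal C$ and $0<\delta\le1$, define
\begin{equation}\label{reg}
f^\delta(x):=\delta\log\int_{\R^d}e^{(x\cdot y-f^*(y))/\delta}\,dy.
\end{equation}
This function is smooth and convex. Completing the square with \eqref{ends} shows that $f^\delta\in\mathcal C$.

\begin{proposition}[Hopf formula over regularized potentials]\label{prop:hopf}
Assume (A1), and let $\rho$ have an a.e.\ positive density. For every $0<\delta\le1$ there is $f\in\mathcal C$ such that $g=f^\delta$ satisfies
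\[
\int\phi^g(1)\,d\rho-G^*(\phi^g(0))\ \ge\ U(\rho)-C\delta\Big(1+\int_X\rho\log\rho\,dx\Big).
\]
\end{proposition}

The proof takes two lemmas. Fix $f$, and write
\[
g=f^\delta,\qquad A=D^2g,\qquad |\xi|_x^2:=\frac{\xi\cdot A(x)\xi}{\delta},\qquad \mu_x(y):=e^{(x\cdot y-f^*(y)-g(x))/\delta}.
\]
Then $\mu_x$ is a log-concave probability density with mean $\nabla g(x)$ and covariance $\delta A(x)$. Recall that every log-concave density $\mu$ on $\R^d$ with mean zero and identity covariance satisfies
\begin{equation}\label{iso}
c\,\mathbf 1_{\{|y|\le c\}}\le\mu(y)\le Ce^{-c|y|}.
\end{equation}
The lower bound and the bound $\mu\le C$ are in \cite[Theorem 5.14]{LV}. The decay follows by log-concavity, because the convex set $\{\mu\ge c/2\}$ contains a fixed ball and has bounded volume, so it has bounded diameter.

\begin{Lemma}\label{lem:sc}
There are $r=r(d)>0$ and constants $C_j=C_j(d)$ such that:
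\begin{enumerate}
\item[(a)] $|D^jg(x)[\xi_1,\dots,\xi_j]|\le C_j\,\delta\,|\xi_1|_x\cdots|\xi_j|_x$ for all $j\ge2$;
\item[(b)] $\frac12A(x)\le A(x+\xi)\le2A(x)$ whenever $|\xi|_x\le r$;
\item[(c)] $c\delta I\le A\le C\delta^{-1}I$;
\item[(d)] $\|g-f\|_\infty\le C\delta\log(2/\delta)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $Y$ have density $\mu_x$. Then $D^jg(x)[\xi_1,\dots,\xi_j]/\delta$ is the joint cumulant of the variables $\xi_i\cdot Y/\delta$, whose standard deviations are $|\xi_i|_x$. By \eqref{iso}, their normalized central moments of each order are bounded.

(b) Let $n(t)=|\xi|_{x+t\xi}$. By (a), $|n'|\le\frac12C_3n^2$. So $n\le2r$ on $[0,1]$ if $r$ is small. For any $\xi'\ne0$, (a) then gives $|\frac{d}{dt}\log|\xi'|^2_{x+t\xi}|\le2C_3r\le\log2$.

(c) Let $e$ be a unit eigenvector of $A(x)$ with eigenvalue $\alpha$, and put $l=r\sqrt{\delta/\alpha}$. By (b), the number $e\cdot(\nabla g(x+le)-\nabla g(x))$ lies in $[\alpha l/2,2\alpha l]$. It differs from $l$ by at most $\sqrt d$, because $|\nabla g(x)-x|\le\sqrt d/2$ everywhere. If $\alpha\ge4$, this gives $\alpha l/4\le\sqrt d$, so $\alpha\le C/\delta$. If $\alpha\le1/4$, it gives $l/2\le\sqrt d$, so $\alpha\ge c\delta$.

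(d) We have $e^{(f(x)-g(x))/\delta}=\max\mu_x$. By \eqref{iso}, this is comparable to $\det(\delta A(x))^{-1/2}$. Now apply (c).
\end{proof}

The logarithm in (d) disappears on average. Let $B(x,y):=g(x)+g^*(y)-x\cdot y\ge0$.

\begin{Lemma}\label{lem:gap}
With $\gamma=1/(2d+4)$, we have $\int_{[0,1]^d}\exp\big(\gamma B(\nabla f^*(y),y)/\delta\big)\,dy\le C$.
\end{Lemma}

\begin{proof}
For a log-concave probability density $\mu$, let $\Lambda^*(y)=\sup_\xi\{\xi\cdot y-\log\int e^{\xi\cdot y'}\mu(y')dy'\}$ be its Cram\'er transform. We first recall from \cite{GT} that
\begin{equation}\label{cramer}
\int e^{\gamma\Lambda^*}\mu\,dy\le C,
\end{equation}
and we include the short argument for our value of $\gamma$. By affine invariance we may assume \eqref{iso}. For $0<t\le\frac12$, let $K=\{\mu\ge t^2\}$. Its complement has mass at most $t\int\sqrt\mu\le Ct$. Log-concavity gives $\mu((1-t)y)\ge(c/C)^t\mu(y)$, so $(1-t)K$ has mass at least $1-Ct$. If $y\in(1-t)K$, log-concavity also gives $\mu\ge ct^2$ on the ball of radius $ct$ about $y$. Every half-space containing $y$ then has mass at least $ct^{d+2}$, and Markov's inequality yields $e^{\Lambda^*(y)}\le Ct^{-d-2}$. Thus $\{e^{\gamma\Lambda^*}>Ct^{-1/2}\}$ has mass at most $Ct$, which proves \eqref{cramer}.

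By \eqref{reg}, the Cram\'er transform of $\mu_x$ is $B(x,\cdot)/\delta$. Moreover,
\begin{equation}\label{muB}
\mu_x(y)=e^{(g^*(y)-f^*(y)-B(x,y))/\delta}.
\end{equation}
Let $f^*$ be differentiable at $y$, and put $x=\nabla f^*(y)$. Then $y$ maximizes $\mu_x$. By \eqref{iso},
\[
\mu_x(y)\ge c\det(\delta A(x))^{-1/2},\qquad |(\delta A(x))^{-1/2}(y-\nabla g(x))|\le C.
\]
The second bound and Lemma \ref{lem:sc}(b) give $|B(x',y)-B(x,y)|\le C\delta$ on the ellipsoid $|x'-x|_x\le r$. On this ellipsoid $\mu_{x'}(y)\ge c\mu_x(y)$ by \eqref{muB}, and $\det A(x')\ge c\det A(x)$. Its volume is $c\det(A(x)/\delta)^{-1/2}$. Therefore
\[
e^{\gamma B(x,y)/\delta}\le C\int_{\R^d}e^{\gamma B(x',y)/\delta}\mu_{x'}(y)\det A(x')\,dx'.
\]
Integrate over $y\in[0,1]^d$. The integrand on the right is unchanged when $x'$ and $y$ are shifted by the same integer vector, so we may integrate over $x'\in[0,1]^d$ and $y\in\R^d$ instead. By \eqref{cramer}, the result is at most $C\int_{[0,1]^d}\det A$. The last integral equals $1$, since $\nabla g$ induces a diffeomorphism of $X$.
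\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hopf}]
For $\nu\in\PX$, let $g_\nu=(f_\nu)^\delta$, with $f_\nu$ as in \eqref{kant}. By \eqref{ends}, we have $\phi^g(1,y)-\phi^g(0,x)=\frac12|x-y|^2-B(x,y)$. Put $x=\nabla f_\nu^*(y)$ and integrate against $\rho$. Lemma \ref{lem:gap} and the inequality $\int\psi\,d\rho\le\int\rho\log\rho+\log\int e^\psi$ give
\begin{equation}\label{twomarg}
\int\phi^{g_\nu}(1)\,d\rho-\int\phi^{g_\nu}(0)\,d\nu\ge\tfrac12W_2^2(\nu,\rho)-C\delta\Big(1+\int\rho\log\rho\Big).
\end{equation}

It remains to choose $\nu$. The map $\nu\mapsto f_\nu$ is continuous for uniform convergence, by uniqueness and the Arzel\`a-Ascoli theorem. The map $f\mapsto f^\delta$ is $1$-Lipschitz in the maximum norm. By (A1), the correspondence
\[
\nu\mapsto\operatorname*{argmax}_{\nu'\in\PX}\Big\{\int\phi^{g_\nu}(0)\,d\nu'-G(\nu')\Big\}
\]
on the compact convex set $\PX$ therefore has nonempty convex values and a closed graph. The Kakutani-Fan-Glicksberg theorem \cite{Glicksberg} provides a fixed point $\nu$. At this point $G^*(\phi^{g_\nu}(0))=\int\phi^{g_\nu}(0)\,d\nu-G(\nu)$. The claim follows from \eqref{twomarg} and \eqref{U}.
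\end{proof}

\section{Discretization and convergence}
In this section we state the main results and prove the upper bound.

Let $h=1/M$, $k=1/N$ and $V=h\Z^d/\Z^d$. The cell of $x\in V$ is $Q_x=x+[-\frac h2,\frac h2)^d$, and $E\Phi$ is the extension of a grid function $\Phi$ that is constant on cells. Write
\[
D_v^\pm\Phi(x)=\pm\frac{\Phi(x\pm he_v)-\Phi(x)}h,\qquad \Delta_h=\sum_{v=1}^dD_v^+D_v^-.
\]
The numerical Hamiltonian of \cite[Remark 3.2]{CLOY} is $\sum_{x,v}\frac12(D_v^+\Phi(x))^2\,\frac12(\rho_x+\rho_{x+he_v})$. Its derivative in $\rho_x$ is\footnote{The constraint printed in \cite[Theorem 3.1]{CLOY} sums over forward edges only and has a different constant. We use the derivative of the numerical Hamiltonian, which is the consistent form. The same applies to the upwind scheme in Example \ref{ex:mono}.}
\[
H_h(\Phi):=\frac14\sum_{v=1}^d\big[(D_v^+\Phi)^2+(D_v^-\Phi)^2\big].
\]
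The scheme and the discrete Hopf formula are
\begin{gather}
\Phi^{n+1}-\Phi^n+kH_h(\Phi^n)=0,\qquad n=0,\dots,N-1,\label{scheme}\\
U_{h,k}(\rho):=\sup\Big\{\int E\Phi^N\,d\rho-G^*(E\Phi^0)\ :\ \Phi\text{ solves \eqref{scheme}}\Big\}.\label{hopf}
\end{gather}
The supremum is over all solutions, with no bound on their size or their gradients. Define the discrete entropy
\[
\Ent_h(\rho):=\sum_{x\in V}\rho(Q_x)\log\frac{\rho(Q_x)}{h^d}.
\]
It lies in $[0,d\log(1/h)]$, and it is at most $\int\rho\log\rho$ when $\rho$ has a density. We consider two conditions on the time step:
\begin{enumerate}
\item[(A2)] $k\le h^2$.
\item[(A3)] $k\le\lambda h$ for a fixed $0<\lambda<2/d$.
\end{enumerate}

\begin{Theorem}\label{thm:main}
Assume (A1), and let $\rho\in\PX$.
\begin{enumerate}
\item[(i)] Under (A2), there are $C$ and $h_0$, depending only on $d$, such that for $h\le h_0$,
\[
-Ch\,(1+\Ent_h(\rho))^{4/5}\le U_{h,k}(\rho)-U(\rho)\le Ch.
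\]
\item[(ii)] Under (A3), for each $\eta\in(0,1)$ there are $C$ and $h_0$, depending only on $d,\lambda,\eta$, such that for $h\le h_0$,
\[
|U_{h,k}(\rho)-U(\rho)|\le Ch^{1-\eta}.
\]
\end{enumerate}
\end{Theorem}

The construction behind the lower bounds also gives a statement about the scheme alone.

\begin{Theorem}[Shadowing]\label{thm:shadow}
Let $f\in\mathcal C$, $\eta\in(0,1)$ and $h\le h_0(d,\eta)$. In each of the following two cases, \eqref{scheme} has a solution with
\[
\max_{n,x}|\Phi^n(x)-\phi^f(nk,x)|\le
\begin{cases}
C(d)\,h\log^{4/5}(1/h)&\text{if }k\le h^2,\\
C(d,\eta)\,h^{1-\eta}&\text{if }k\le2h.
\end{cases}
\]
\end{Theorem}

\begin{remark}
The scheme is unstable in both regimes. Its linearization at a constant gradient $p$ has the amplification factor $1-i\frac kh\sum_vp_v\sin\xi_v$. For $k=\lambda h$, this gives growth like $e^{c/h}$ in unit time. For smaller $k$ there remains a nonlinear instability of the type found by Fornberg \cite{Fornberg}. Let $d=1$ and $3\mid M$. If $\Phi^n$ repeats the values $(a_n,\,a_n+4h^2y_n,\,a_n+4h^2y_n)$, then $y_{n+1}=y_n+ky_n^2$. So data of size $8h^2$ follow the Euler scheme for $y'=y^2$, $y(0)=2$, whose solution blows up at time $\frac12$. Theorem \ref{thm:shadow} does not prescribe $\Phi^0$ exactly, and the proof uses this freedom.
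\end{remark}

\begin{remark}\label{rem:cfl}
The threshold in (A3) is sharp. Let $k\ge\lambda h$ with $\lambda>2/d$. Take $G=\iota_{\delta_0}$ and a smooth density $\rho$ supported close to $(\frac12,\dots,\frac12)$. For small $h$, the cells charged by $\rho$ are more than $N$ edges away from the origin, because $Nh\le1/\lambda<d/2$. The solution with $\Phi^0=-R\,\mathbf 1_{\{0\}}$ vanishes on these cells and gives the value $R$ in \eqref{hopf}. Hence $U_{h,k}(\rho)=+\infty$.
\end{remark}

\begin{remark}
The order $h$ in (i) cannot be improved uniformly in $G$. Let $\rho$ be a smooth density supported in $\{\frac18<x_1<\frac38\}$, and let $G=\iota_{\delta_a}$. The choices $a=0$ and $a=he_1/4$ give the same $U_{h,k}(\rho)$, while the two values of $U(\rho)$ differ by at least $ch$.
\end{remark}

We prove the theorems by three lemmas. The first one gives the upper bounds by testing the scheme against a discrete path of densities.

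\begin{Lemma}\label{lem:upper}
For small $h$, every solution of \eqref{scheme} satisfies
\[
\Phi^N(b)-\Phi^0(a)\le\tfrac12\dist(a,b)^2+\varepsilon\qquad\text{for all }a,b\in V,
\]
where $\varepsilon=C(d)h$ under (A2), and $\varepsilon=C(d,\lambda,\eta)h^{1-\eta}$ under (A3).
\end{Lemma}

\begin{proof}
Extend $\Phi$ periodically to $h\Z^d$. Lift $a$ and $b$ so that $p=b-a$ satisfies $|p|_\infty\le\frac12$. Put $t_n=nk$ and $\tau(s)=s(1-s)$. Under (A3) we may assume $k\ge h^2$.

\emph{Step 1: a rough bound.} We claim that
\begin{equation}\label{rough}
\Phi^{n+j}(y)\le\Phi^n(x)+\frac{8|x-y|_1^2}{jk}\qquad\text{if }j\ge1\text{ and }|x-y|_1\le jh.
\end{equation}
Note that $\Phi^n$ is nonincreasing in $n$, which settles the case $x=y$. Let $x,y$ be neighbors, and put $\alpha_m=\Phi^m(y)-\Phi^n(x)$ for $m\ge n$. As long as $\alpha_{m+1}>0$, the scheme gives $\alpha_{m+1}\le\alpha_m-k\alpha_m^2/(4h^2)$, and hence $1/\alpha_{m+1}\ge1/\alpha_m+k/(4h^2)$. So $\alpha_{n+j}\le4h^2/(jk)$. In general, join $x$ to $y$ by $l=|x-y|_1/h$ edges and spend $\lfloor j/l\rfloor\ge j/(2l)$ steps on each. This proves \eqref{rough}.

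\emph{Step 2: a path of densities.} Choose
\[
\begin{array}{llll}
j=\lceil2dh/k\rceil,&w=h^{2/3}\tau^{1/3},&q=d+3&\text{under (A2)},\\[2pt]
j=\lceil h^{1-\eta}/k\rceil,&w=(h\tau)^{1/2},&q=d+6/\eta&\text{under (A3)}.
\end{array}
\]
On $[t_j,1-t_j]$ we have $h\le w\le\tau$ and $|w'|\le w/\tau$. The probability density
\[
\varrho(s,z)=c_q\,w^{-d}(1+|\xi|^2)^{-q/2},\qquad \xi=\frac{z-a-sp}{w(s)},
\]
solves the continuity equation on $\R^d$ with velocity $p+w'\xi$. Let $\rho^n_x=\int_{Q_x}\varrho(t_n)$. Let $m^n_{x,v}$ be $h/k$ times the net mass that passes from $Q_x$ to $Q_{x+he_v}$ during $[t_n,t_{n+1}]$. Then $\rho^{n+1}-\rho^n+k\sum_vD_v^-m^n_{\cdot,v}=0$. With $\theta^n_{x,v}=\frac12(\rho_x^{n+1}+\rho^{n+1}_{x+he_v})$, summation by parts and \eqref{scheme} give
\begin{equation}\label{weak}
\langle\Phi^{n+1},\rho^{n+1}\rangle-\langle\Phi^n,\rho^n\rangle
=k\sum_{x,v}\Big[mD_v^+\Phi^n-\frac\theta2(D_v^+\Phi^n)^2\Big]\le k\sum_{x,v}\frac{m^2}{2\theta}.
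\end{equation}
We sum over $j\le n<N-j$ and write
\[
\frac{m^2}{2\theta}=p_vm-\frac12p_v^2\theta+\frac{(m-p_v\theta)^2}{2\theta}.
\]
Here $\sum_x\theta^n_{x,v}=1$, and $k\sum_xm^n_{x,v}$ is the increment of the $v$th coordinate of the barycenter of $\rho^n$. This barycenter is within $Ch$ of $a+t_np$. So the first two terms contribute at most $\frac12|p|^2+Ch$.

For the third term, note that $|\partial_s\varrho|+|\nabla\varrho|\le C\varrho/w$ and $|D^2\varrho|\le C\varrho/w^2$. Since $k\le2h\le2w$, each of $\varrho$, $w$, $\tau$ and $1+|\xi|$ varies by a bounded factor over two adjacent cells and one time step. Expand $\varrho$ about the common face of the two cells. The first-order term cancels by symmetry, and we obtain
\[
|m-p_v\theta|\le C\theta\Big(\frac w\tau(1+|\xi|)+\frac{h^2}{w^2}+\frac kw\Big).
\]
As $q>d+2$, the third term contributes at most
\[
C\int_{t_j}^{1-t_j}\Big(\frac{w^2}{\tau^2}+\frac{h^4}{w^4}+\frac{k^2}{w^2}\Big)ds.
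\]
This is $O(h)$ under (A2) and $O(h\log(1/h))$ under (A3).

\emph{Step 3: the two ends.} Under (A2) we have $jh\ge d$. By periodicity, the inequality in \eqref{rough} then holds for all $x,y\in h\Z^d$. The second moment of $\rho^j$ about $a$, and that of $\rho^{N-j}$ about $b$, are at most $Ct_j^2$. Hence
\begin{equation}\label{twoends}
\langle\Phi^j,\rho^j\rangle\le\Phi^0(a)+Ct_j,\qquad \Phi^N(b)\le\langle\Phi^{N-j},\rho^{N-j}\rangle+Ct_j.
\end{equation}
Together with Step 2, this proves the lemma under (A2).

Under (A3), we may assume $\Phi^0(a)=0\le\Phi^N(b)$. Let $c_0=\frac1{\lambda d}-\frac12>0$, and consider the tube $|x-a-t_np|_\infty\le c_0\tau(t_n)$. There $|x-a|_1\le t_n/\lambda\le nh$ and $|x-b|_1\le(1-t_n)/\lambda\le(N-n)h$. So \eqref{rough} gives
\begin{equation}\label{tube}
\Phi^N(b)-C(1-t_n)\le\Phi^n(x)\le Ct_n\qquad\text{in the tube}.
\end{equation}
In particular $|\Phi|\le C$ in the tube, and $\Phi^N(b)\le C$. For $j\le n\le N-j$, replace $\Phi^n$ by zero outside the tube. For small $h$, the new function solves \eqref{scheme} in the tube of half the radius. Elsewhere it solves \eqref{scheme} up to an error $C(1+k/h^2)\le Ck/h^2$. Outside the smaller tube at time $t_n$, the masses of $\rho^n$ and $\rho^{n+1}$ are at most $C(w/\tau)^{q-d}\le Ch^3$. Step 2 therefore applies to the new function with an additional error $O(h)$, and \eqref{twoends} follows for it from \eqref{tube}.
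\end{proof}

\section{Construction of exact solutions}
In this section we find a solution of \eqref{scheme} close to $\phi:=\phi^g$, where $g=f^\delta$ and $f\in\mathcal C$ is arbitrary. We use two choices of $\delta$ and of a time margin $\sigma$:
\begin{enumerate}
\item[(I)] $k\le h^2$, $\ \delta=\Gamma hL^{-1/5}$ and $\sigma=\Gamma hL^{4/5}$, where $1\le L\le1+d\log(1/h)$;
\item[(II)] $k\le2h$ and $\delta=\sigma=h^{1-\eta}$.
\end{enumerate}
In case (II), all constants may also depend on $\eta$.

\begin{proposition}\label{prop:exact}
There is $\Gamma=\Gamma(d)$ such that, in both cases and for $h\le h_0$, the scheme \eqref{scheme} has a solution with $\max_{n,x}|\Phi^n(x)-\phi(nk,x)|\le C\sigma$. The constants $C$ and $h_0$ do not depend on $f$, $k$ or $L$.
\end{proposition}

We work on the interval $[\sigma,1-\sigma]$, with the step $\kappa=(1-2\sigma)k$ and the times $s_n=\sigma+n\kappa$, and we rescale at the end. Define
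\[
\tau=s(1-s),\qquad \ell=\sqrt{\delta\tau},\qquad
\omega=\begin{cases}h^2/(\delta\ell)&\text{in case (I)},\\ h^{\eta/2}\tau^{-\eta/4}&\text{in case (II)}.\end{cases}
\]
We will see that $\phi(s)$ is smooth at the scale $\ell(s)$, and that $\omega$ is the factor gained by each correction. For $\Gamma\ge2$ and small $h$, both cases satisfy
\begin{equation}\label{scales}
h\le\ell,\qquad \delta\le2\ell\le4\tau,\qquad \frac\kappa{\ell^2}+\frac{h^2}{\ell^3}\le\frac{C\omega}\tau,\qquad \frac{h^2}{\ell^2}\le C\omega.
\end{equation}
In case (II) we have $\omega\le h^{\eta/4}$. In case (I) we have $\omega=\Gamma^{-2}L^{-1/10}(\sigma/\tau)^{1/2}$ and $\tau\ge\sigma/2$, so
\begin{equation}\label{omegaI}
\omega\le2\Gamma^{-2},\qquad \tau/h\le C\omega^{-8}.
\end{equation}
Thus $\max\omega$ can be made as small as we wish. The constants in the next two lemmas do not depend on $\Gamma$.

\begin{Lemma}\label{lem:approx}
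For every $J\ge1$ there is a smooth function $u$ on $[\sigma,1-\sigma]\times X$ such that
\[
|\partial^\alpha(u-\phi)|\le C_J\,\delta\omega\ell^{-|\alpha|}\qquad\text{for }|\alpha|\le2,
\]
and such that the truncation error $\mathcal R^n:=(u(s_{n+1})-u(s_n))/\kappa+H_h(u(s_n))$ satisfies $|\mathcal R^n|\le C_J\,\omega(s_n)^J$.
\end{Lemma}

\begin{proof}
\emph{Step 1: derivatives along characteristics.} The characteristics of $\phi$ are $z(s,x)=(1-s)x+s\nabla g(x)$. Each $z(s,\cdot)$ is a diffeomorphism with Jacobian matrix $Z=(1-s)I+sA$. So $\phi$ is smooth. Writing $\hat u(s,x)=u(s,z(s,x))$, we have
\begin{equation}\label{hats}
\widehat{\nabla\phi}=\nabla g(x)-x,\qquad \widehat{D^2\phi}=(A-I)Z^{-1}=\frac{I-Z^{-1}}s.
\end{equation}
In particular $\|D^2\phi\|\le1/\tau$.

Let $\mathcal D$ denote any operator $\tau^i\partial_s^i\partial_{\xi_1}\cdots\partial_{\xi_j}$ with $i,j\ge0$. Here the $\xi_l$ are constant vectors, with $|\xi_l|_x\le1$ at the point $x$ where the operator is evaluated. For a weight $W(s)>0$, we write $u\in S(W)$ if $|\mathcal D\hat u|\le C_{ij}W$ for all such operators, with constants independent of $f,h,k,L,\Gamma$. We claim:
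\begin{enumerate}
\item[(P1)] Products of functions in $S(W)$ and $S(W')$ lie in $S(WW')$.
\item[(P2)] The derivatives $\partial_{z_v}$ and $\partial_s$, the latter at fixed $z$, map $S(W)$ to $S(W/\ell)$.
\item[(P3)] The space-time derivatives of $\phi$ of order one lie in $S(1)$. Those of order $m\ge2$ lie in $S(\delta\ell^{-m})$.
\item[(P4)] If $F\in S(\delta\omega^j/\tau)$ with $j\ge1$, then $\partial_sw+\nabla\phi\cdot\nabla w=F$ has a solution $w\in S(\delta\omega^j)$.
\end{enumerate}
Property (P1) is the Leibniz rule. For (P2), Lemma \ref{lem:sc}(a) gives $-CA\le\partial_{\xi_1}\cdots\partial_{\xi_j}A\le CA$. Since $sA\le Z$ and $(1-s)I\le Z$, it follows that $-CZ\le\mathcal DZ\le CZ$. Differentiating the inverse, we find
\begin{equation}\label{Zinv}
\mathcal D(Z^{-1})=Z^{-1/2}TZ^{-1/2}\qquad\text{with }\|T\|\le C_{ij}.
\end{equation}
Consequently,
\[
|\mathcal D(Z^{-1}e_v)|_x\le C\delta^{-1/2}\|A^{1/2}Z^{-1/2}\|\,\|Z^{-1/2}\|\le\frac{C}{\sqrt{\delta s(1-s)}}=\frac C\ell.
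\]
As $\widehat{\partial_{z_v}u}=D_x\hat u\,[Z^{-1}e_v]$, this proves (P2) for space derivatives. By Lemma \ref{lem:sc}(c), $\delta|e_v|_x\le C$ and $|\xi|\le C|\xi|_x$. So \eqref{hats} and Lemma \ref{lem:sc}(a) give $\nabla\phi\in S(1)$. Now (P2) for the time derivative follows from $\widehat{\partial_su}=\partial_s\hat u-\widehat{\nabla\phi}\cdot\widehat{\nabla u}$ and $\ell\le2\tau$.

By \eqref{Zinv}, $\|\mathcal D(Z^{-1})\|\le C/(1-s)$. Hence \eqref{hats} gives $D^2\phi\in S(1/\tau)=S(\delta\ell^{-2})$. The equation $\partial_s\phi=-\frac12|\nabla\phi|^2$, with (P1) and (P2), yields the rest of (P3).

For (P4), take $\hat w(s,x)=\int_{1/2}^s\hat F(s',x)\,ds'$. The norm $|\cdot|_x$ does not depend on time, so derivatives in $x$ can be estimated under the integral. Since $\omega$ is a multiple of a fixed negative power of $\tau$, we have $|\int_{1/2}^s\omega^j\tau^{-1}ds'|\le C\omega(s)^j$. Derivatives in $s$ are bounded by $\partial_s\hat w=\hat F$.

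\emph{Step 2: correctors.} In the truncation error, replace each difference quotient by its Taylor polynomial of degree $2J-1$ in the step size. This gives a differential operator
\[
P(u)=\partial_su+\tfrac12|\nabla u|^2+\mathcal N(u),
\]
where $\mathcal N(u)$ is a fixed linear combination of the terms
\[
\kappa^i\,\partial_s^{i+1}u\quad(i\ge1),\qquad h^{i+i'}\,\partial_v^{i+1}u\ \partial_v^{i'+1}u\quad(i+i'\ge2).
\]
The terms with $i+i'=1$ cancel between $D_v^+$ and $D_v^-$.

We construct functions $u_j$ with
\begin{equation}\label{induct}
u_j-\phi\in S(\delta\omega),\qquad P(u_j)\in S(\delta\omega^j/\tau).
\end{equation}
By (P2) and (P3), the first condition implies that the derivatives of $u_j$ of order $m\ge1$ lie in $S(\ell^{1-m})$. Take $u_1=\phi$. Every term of $\mathcal N(\phi)$ contains a derivative of order at least two. So (P3) and \eqref{scales} give
\[
P(\phi)=\mathcal N(\phi)\in S\big(\delta(\kappa\ell^{-2}+h^2\ell^{-3})\big)\subset S(\delta\omega/\tau).
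\]
Given $u_j$, let $w\in S(\delta\omega^j)$ be the solution in (P4) for $F=-P(u_j)$, and put $u_{j+1}=u_j+w$. Then
\[
P(u_{j+1})=\nabla\big(u_j-\phi+\tfrac12w\big)\cdot\nabla w+\mathcal N(u_j+w)-\mathcal N(u_j).
\]
The first term lies in $S(\delta^2\omega^{j+1}\ell^{-2})=S(\delta\omega^{j+1}/\tau)$. The remaining difference lies in $S(\delta\omega^j(\kappa\ell^{-2}+h^2\ell^{-3}))$, which is contained in the same class. This proves \eqref{induct} for $j+1$.

Take $u=u_J$. Then $|P(u)|\le C\omega^J$. Since $\ell$ varies by a bounded factor over one time step, the Taylor remainders are $O((h/\ell)^{2J})$. By \eqref{scales}, they are $O(\omega^J)$.
\end{proof}

Next we remove the truncation error. In case (I) we solve the scheme outward from the middle time, where $\phi$ is smoothest. In case (II) we solve it backward from the final time.

\begin{Lemma}\label{lem:exact}
There are $J$ and $\omega_0>0$, depending only on $d$ (and on $\eta$ in case (II)), with the following property. If $h$ is small, $\max\omega\le\omega_0$ and $u$ is given by Lemma \ref{lem:approx}, then there is a grid function $\Psi$ with
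\[
\Psi^{n+1}-\Psi^n+\kappa H_h(\Psi^n)=0,\qquad |\Psi^n-u(s_n)|\le h.
\]
\end{Lemma}

\begin{proof}
Write $u^n,\tau_n,\omega_n$ for the values at $s_n$. If $\omega_0$ is small in terms of $J$, then
\begin{equation}\label{ubounds}
|\partial_vu|\le1,\qquad |\partial_v^2u|\le2/\tau.
\end{equation}
Step 1 uses only \eqref{ubounds}, so its constants do not depend on $J$.

\emph{Step 1: the linearized scheme.} We have $H_h(u^n+e)=H_h(u^n)+\mathcal L_ne+H_h(e)$, where
\[
\mathcal L_ne=\frac12\sum_v\big(D_v^+u^n\,D_v^+e+D_v^-u^n\,D_v^-e\big).
\]
In $\ell^2(V)$ with the counting measure, summation by parts gives
\[
\langle e,\mathcal L_ne\rangle=\frac12\sum_{x,v}D_v^+u^n\,D_v^+(e^2)=-\frac12\sum_x(\Delta_hu^n)\,e^2.
\]
Hence $|\langle e,\mathcal L_ne\rangle|\le d\,\|e\|_2^2/\tau_n$. Let $\zeta(x)=e^{-\dist(x,x_0)/R}$, where $x_0\in V$ and $h\le R\le\infty$. The operator $\tilde{\mathcal L}_n=\zeta\mathcal L_n\zeta^{-1}$ has norm at most $C/h$, and it differs from $\mathcal L_n$ by at most $C/R$ in norm. Note that $\kappa/\tau_n\to0$ uniformly as $h\to0$. So, if $R\ge\tau_n/2$,
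\begin{equation}\label{onestep}
\|(I-\kappa\tilde{\mathcal L}_n)^{-1}\|_{2\to2}\le e^{C\kappa/\tau_n}.
\end{equation}
In case (I) the same bound holds for $I-\kappa\tilde{\mathcal L}_n$, because $\kappa^2\|\tilde{\mathcal L}_n\|^2\le C\kappa$.

Let $n_0=\lfloor N/2\rfloor$ in case (I) and $n_0=N$ in case (II). For given sources $r^n$, consider the uniquely solvable problem
\begin{equation}\label{linear}
e^{n+1}=(I-\kappa\mathcal L_n)e^n-\kappa r^n\quad(0\le n<N),\qquad e^{n_0}=0.
\end{equation}

In case (I), the source $r^m$ is propagated away from $n_0$, through steps $i$ with $\tau_i\le2\tau_m$. To bound its contribution to $e^n(x_0)$, take $R=\tau_m$. The product of the one-step bounds is at most $C(\tau_m/\tau_n)^C$, and $\|\zeta r^m\|_2\le C(\tau_m/h)^{d/2}\|r^m\|_\infty$. Since $\tau_n\ge h$, there is an integer $b=b(d)$ such that
\begin{equation}\label{duhI}
\|e^n\|_\infty\le C\sum_m\kappa\Big(\frac{\tau_m}h\Big)^b\|r^m\|_\infty\le Ch\sum_m\frac\kappa{\tau_m}\,\omega_m^{-8(b+1)}\|r^m\|_\infty.
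\end{equation}
The sums run over $\min(n,n_0)\le m<\max(n,n_0)$, and the second inequality uses \eqref{omegaI}.

In case (II) only the backward steps \eqref{onestep} occur. Take $\zeta=1$. Since $\sum_i\kappa/\tau_i\le C\log(1/h)$ and $|V|=h^{-d}$, there is an integer $b=b(d)$ such that
\begin{equation}\label{duhII}
\|e^n\|_\infty\le Ch^{-b}\max_m\|r^m\|_\infty.
\end{equation}

\emph{Step 2: a fixed point.} Set
\[
\begin{array}{lll}
\varepsilon_n=\omega_n,&K=8(b+1)+1&\text{in case (I)},\\[2pt]
\varepsilon_n=h^{\eta/4},&K=\lceil4(b+1)/\eta\rceil+1&\text{in case (II)},
\end{array}
\]
and choose $J=2K$. In case (I), comparison with an integral gives $\sum_m\kappa\tau_m^{-1}\omega_m^{K+1}\le C\omega_n^{K+1}$ over the range in \eqref{duhI}. So \eqref{duhI} and \eqref{duhII} show that, in both cases,
\begin{equation}\label{gain}
\|r^m\|_\infty\le\varepsilon_m^{2K}\ \text{ for all }m\quad\Longrightarrow\quad\|e^n\|_\infty\le Ch\,\varepsilon_n^{K+1}\ \text{ for all }n.
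\end{equation}
Let $\mathcal K$ be the compact convex set of all $e$ with $\|e^n\|_\infty\le h\varepsilon_n^K$ for every $n$. Map $e\in\mathcal K$ to the solution of \eqref{linear} with $r^n=\mathcal R^n+H_h(e^n)$. This map is continuous. By Lemma \ref{lem:approx}, $\|r^n\|_\infty\le(C_J+2d)\varepsilon_n^{2K}$. By \eqref{gain}, the map sends $\mathcal K$ into itself when $\omega_0$ and $h$ are small. Brouwer's theorem gives a fixed point $e$, and $\Psi^n=u^n+e^n$ is the required solution.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Fix $\Gamma\ge2$ with $2\Gamma^{-2}\le\omega_0$, and then take $h$ small. Let $\Psi$ be given by Lemma \ref{lem:exact}. Since $H_h$ is quadratic and ignores constants,
\[
\Phi^n:=(1-2\sigma)\Psi^n+2\sigma\phi(0,0)
\]
solves \eqref{scheme} with the step $k$. We have $|\Psi^n-\phi(s_n)|\le h+C\delta\le C\sigma$ and $|s_n-nk|\le\sigma$. The claim follows because $\phi$ is Lipschitz.
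\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shadow}]
By Lemma \ref{lem:sc}(d), $|\phi^g-\phi^f|\le C\delta\log(1/h)$. Apply Proposition \ref{prop:exact} in case (I) with $L=\log(1/h)$, or in case (II) with $\eta/2$ in place of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\nu$ attain the minimum in \eqref{U}, and let $\Phi$ solve \eqref{scheme}. We have $G^*(E\Phi^0)\ge\int E\Phi^0d\nu-G(\nu)$. Integrating the bound of Lemma \ref{lem:upper} against an optimal plan between $\nu$ and $\rho$ gives
\[
\int E\Phi^Nd\rho-G^*(E\Phi^0)\le\tfrac12W_2^2(\nu,\rho)+G(\nu)+\varepsilon+Ch.
\]
This proves both upper bounds.

For the lower bounds, let $L=1+\Ent_h(\rho)$ and
\[
\bar\rho:=h+(1-h)\sum_{x\in V}h^{-d}\rho(Q_x)\mathbf 1_{Q_x}.
\]
This is a positive probability density with $W_1(\rho,\bar\rho)\le Ch$. By convexity, $\int\bar\rho\log\bar\rho\le\Ent_h(\rho)$. Let $g$ be given by Proposition \ref{prop:hopf} for $\bar\rho$, and let $\Phi$ be given by Proposition \ref{prop:exact} for this $g$. Then
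\[
U_{h,k}(\rho)\ge\int\phi^g(1)\,d\bar\rho-G^*(\phi^g(0))-C\sigma\ge U(\rho)-C(\sigma+\delta L).
\]
In case (I), $\delta L=\sigma=\Gamma hL^{4/5}$, which proves (i). Case (II), with $\eta/2$ in place of $\eta$, proves (ii).
\end{proof}

\section{Examples}
In this section we compare \eqref{hopf} with three related formulas.

\begin{example}\label{ex:gap}
The Hopf value can be strictly below the value $\tilde U$ of the discrete control problem in \cite[Section 3]{CLOY}. Here $\tilde U$ is the minimum, over nonnegative discrete paths, of the action on the right of \eqref{weak}, summed over $n$.

Take $d=1$, $h=\frac14$, $k=\frac12$, $G=\iota_{\delta_{1/2}}$ and $\rho=\frac12(\delta_{1/4}+\delta_{3/4})$. By convexity, it suffices to consider paths that are symmetric under $x\mapsto-x$. Write the intermediate density at the nodes $0,\frac14,\frac12,\frac34$ as $\rho^1=(y,\frac{z-y}2,1-z,\frac{z-y}2)$. The action is
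\[
\frac18\Big[\frac{z^2}{2-z-y}+\frac{y^2}{z+y}+(1-z)^2+y^2\Big].
\]
Its minimum $\tilde U$ over $0\le y\le z\le1$ is attained at $y=0$ and some $z\in(0,1)$. The derivative in $y$ is positive there. So a small negative $y$ lowers the action and keeps all edge weights $\theta$ positive. For exact solutions of \eqref{scheme}, the inequality \eqref{weak} needs only $\theta>0$, and not $\rho^1\ge0$. Hence $U_{h,k}(\rho)<\tilde U$. In particular, the identity in \cite[Theorem 3.1]{CLOY} does not extend to a zero interaction potential.
\end{example}

\begin{example}\label{ex:mono}
Fix $\beta\ge0$. As in \cite[Remark 4.1]{CLOY}, replace $H_h$ by the upwind Hamiltonian with Lax-Friedrichs diffusion,
\[
H_h^\beta(\Phi)=\frac12\sum_v\big[\max(D_v^-\Phi,0)^2+\min(D_v^+\Phi,0)^2\big]-\frac{\beta h}2\Delta_h\Phi.
\]
Call the resulting value $U^\beta_{h,k}$. Let $\rho$ be the uniform density, and let $G(\nu)=\int\phi_0\,d\nu$, where $\phi_0=\frac14x_1(1-x_1)$ for $x_1\in[0,1]$. We claim that for $k\le h^2$ and small $h$,
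\begin{equation}\label{monolog}
U_{h,k}^\beta(\rho)-U(\rho)\ge ch\log(1/h),
\end{equation}
whereas $|U_{h,k}(\rho)-U(\rho)|\le Ch$ by Theorem \ref{thm:main}. The cause is the known logarithmic error of monotone schemes at rarefaction waves \cite{Harabetian}. We give a direct proof, in which the constants may depend on $\beta$.

It suffices to use functions of $x=x_1$. The viscosity solution with datum $\phi_0$ is
\[
\phi(s,x)=\frac{x^2}{2s}\ \text{ for }|x|\le\frac s4,\qquad
\phi(s,x)=\frac1{16}-\frac{(x-\frac12)^2}{2(2-s)}\ \text{ for }\frac s4\le x\le1-\frac s4.
\]
For $0<s\le\frac32$ it is $C^1$, with $|\phi_x|\le\frac14$, $\phi_{xx}\ge-2$ and $|\phi_{ss}|\le C/s$. Also $U(\rho)=\int\phi(1)\,dx$. Choose a nonzero $\chi\in C_c^\infty(\frac18,\frac14)$ with $0\le\chi\le1$. Let $s_0$ be a large fixed multiple of $h$. For $s_0\le s\le1+s_0$ and $x\in[0,1)$, put
\[
\psi=\phi+\frac{hl}{16}\,\chi(x/s),\qquad l=\log(s/h).
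\]

We bound the truncation error of $\psi$ from above. Suppose first that the stencil misses the support of $\chi(x/s)$. Then $D^-\phi\le\phi_x+h$, $D^+\phi\ge\phi_x-h$ and $\Delta_h\phi\ge-2$, so the error is at most $Ch$. Otherwise the stencil lies in $\frac18<x/s<\frac14$, where
\[
\psi_x=\frac xs+O\Big(\frac{hl}s\Big)>0,\qquad \psi_{xx}=\frac1s+O\Big(\frac{hl}{s^2}\Big)>0.
\]
There the diffusion term is nonpositive, and the error is at most
\[
\psi_s+\frac12\psi_x^2-\frac h2\psi_x\psi_{xx}+C\Big(h+\frac{h^2}{s^2}\Big)
\le\frac{h\chi}{16s}-\frac h{16s}+C\Big(h+\frac{h^2l^2}{s^2}\Big).
\]
So the truncation error is everywhere at most $C(h+h^2l^2/s^2)$. Its sum over the time steps, weighted by $k$, is $O(h)$.

For small $h$, the map $\Phi\mapsto\Phi-kH_h^\beta(\Phi)$ preserves order on the set $\{|D^+\Phi|\le1\}$, which contains each $\psi(s)$. It commutes with translations and with the addition of constants, so it maps this set into itself. The solution with $\Phi^0=\psi(s_0)$ therefore satisfies $\Phi^N\ge\psi(1+s_0)-Ch$. Finally, $G^*(E\Phi^0)=\sup(E\Phi^0-\phi_0)\le Ch$. This proves \eqref{monolog}.
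\end{example}

\begin{example}
Theorem \ref{thm:main} fails for the non-convex Hamiltonian $\frac12(p_1^2-p_2^2)$ of \cite[Example 5.4]{CLOY}. Let $\psi$ be an injective function of $x_2$ on the grid, and start the corresponding centered scheme from $\Phi^0=R\psi$. Then $\Phi^n$ increases with $n$, and $\Phi^N\ge R\psi+kR^2H_h(\psi)$ with $H_h(\psi)>0$. As $G^*$ is Lipschitz, the supremum is $+\infty$ for every $\rho$ and every $G$ satisfying (A1). For this Hamiltonian the formula does have to be modified.
\end{example}

\section{Discussions}
For the quadratic Hamiltonian without interaction, the discrete Hopf formula converges although its scheme is unstable. Under the CFL condition, the convexity of $H_h$ prevents unstable solutions from raising the supremum by more than the discretization error. The freedom to choose the data supplies enough regular solutions to reach the correct value. When $k\le h^2$, the worst-case error is smaller than that of the stabilized formula.

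Our results concern the global supremum in exact arithmetic. They do not show that coordinate ascent finds it, and the forward evaluation of the scheme remains ill-conditioned. The proof suggests a different parameterization for $k\le h^2$, in which the unknown is the potential at the middle time and the scheme is solved outward in both directions. We have not tested this numerically.

We do not know whether the entropy factor in Theorem \ref{thm:main}(i) can be removed for singular measures, or what the exact rate is when $k$ is proportional to $h$. The regularization \eqref{reg} is tied to the quadratic cost, so other convex Hamiltonians and nonzero interaction potentials would need a substitute for it.

\begin{thebibliography}{99}

\bibitem{BE} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{Conference on Learning Theory}, 2015.

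\bibitem{CLOY} Y.~T. Chow, W.~Li, S.~Osher, and W.~Yin. Algorithm for Hamilton-Jacobi equations in density space via a generalized Hopf formula. arXiv:1805.01636, 2018.

\bibitem{Cordero} D.~Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 329:199--202, 1999.

\bibitem{Fornberg} B.~Fornberg. On the instability of leap-frog and Crank-Nicolson approximations of a nonlinear partial differential equation. \emph{Math. Comp.}, 27:45--57, 1973.

\bibitem{GT} A.~Giannopoulos and N.~Tziotziou. Moments of the Cram\'er transform of log-concave probability measures. arXiv:2503.19528, 2025.

\bibitem{GM} N.~Gigli and J.~Maas. Gromov-Hausdorff convergence of discrete transportation metrics. \emph{SIAM J. Math. Anal.}, 45:879--899, 2013.

\bibitem{GKM} P.~Gladbach, E.~Kopfer, and J.~Maas. Scaling limits of discrete optimal transport. \emph{SIAM J. Math. Anal.}, 52:2759--2802, 2020.

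\bibitem{Glicksberg} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3:170--174, 1952.

\bibitem{Harabetian} E.~Harabetian. Rarefactions and large time behavior for parabolic equations and monotone schemes. \emph{Comm. Math. Phys.}, 114:527--536, 1988.

\bibitem{IL} S.~Ishida and H.~Lavenant. Quantitative convergence of a discretization of dynamic optimal transport using the dual formulation. arXiv:2312.12213, 2023.

\bibitem{Lav} H.~Lavenant. Unconditional convergence for discretizations of dynamical optimal transport. \emph{Math. Comp.}, 90:739--786, 2021.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{NT} A.~Natale and G.~Todeschi. Computation of optimal transport with finite volumes. \emph{ESAIM Math. Model. Numer. Anal.}, 55:1847--1871, 2021.

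\bibitem{Strang} G.~Strang. Accurate partial difference methods II. Non-linear problems. \emph{Numer. Math.}, 6:37--46, 1964.

\end{thebibliography}

\end{document}
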